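# CYCLIC PROJECTIONS WITH NONSUMMABLE ERRORS: AN EXACT CRITERION

Claude

*Autonomous unpublished manuscript*

**Abstract**

We characterize the error bounds under which inexact cyclic projections onto arbitrary $m\ge2$ closed and convex subsets of a Hilbert space approach all the sets whenever the exact iterates do. The criterion depends on $m$ through the exponent $m/(m-1)$. It is met by all square summable errors for two sets, but not for three.

**Keywords:** approximate fixed point, convex feasibility problem, cyclic projections, Hilbert space, nonsummable errors.

**MSC:** 41A65, 47H09, 47J25, 90C25.

## 1 Introduction

The effect of computational errors on fixed point iterations has been studied at least since the work of Ostrowski [10] on strict contractions. For nonexpansive mappings and their infinite products, it is customary to assume that the errors are summable; see, for instance, [2, 7, 12]. Reich and Zaslavski [13] have recently obtained the following result of this kind.

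**Theorem 1.** *Let $T_1,\dots,T_m$ be nonexpansive self-mappings of a complete metric space $(X,\rho)$, and let $r:\{0,1,\dots\}\to\{1,\dots,m\}$ take all $m$ values on every block of $\bar N$ consecutive integers. Suppose that $\rho(y_n,y_{n+1})\to0$ whenever $y_{n+1}=T_{r(n)}(y_n)$ for all large $n$. If*
$$\rho(x_{n+1},T_{r(n)}(x_n))\le\epsilon_n,\quad n\ge0,\qquad \sum_{n=0}^\infty\epsilon_n<\infty,$$
*then $\rho(x_n,x_{n+1})\to0$ and $\rho(x_n,T_i(x_n))\to0$ for each $i$.*

The basic example is that of the nearest point projections $P_1,\dots,P_m$ onto closed and convex subsets $C_1,\dots,C_m$ of a Hilbert space, applied cyclically. Which sequences $\{\epsilon_n\}$ can replace the summable ones in this case?

Theorem 1 does not assert convergence, so the orbit may be allowed to drift, even to infinity. This drift is also the source of the difficulty. Estimates for inexact iterations of one mapping, such as those in [5], concern the displacement under $T=P_m\cdots P_1$. Far from the solution set, a point with a small displacement need not be close to the sets $C_i$.

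The closest earlier result known to us is due to Reich and Zalas [11, Lemma 4.1 and Theorem 4.3]. For $m=2$, its second assertion had been proved by Borodin and Kopecká [4].

**Theorem 2.** *Let $C_1,\dots,C_m$ be closed linear subspaces. Then $\|(I-P_i)T^k\|=O(k^{-1/2})$ for each $i$, and $\|T^ky\|=O(k^{-1/2})$ for each $y\in C_1^\perp+\dots+C_m^\perp$.*

By superposition, it follows that for subspaces summability may be replaced by
$$\lim_{n\to\infty}\sum_{j<n}(n-j)^{-1/2}\epsilon_j=0. \tag{1}$$
This argument does not apply to convex sets, and it leaves the case of square summable errors undecided.

In this paper we find a condition, weaker than (1), which is necessary and sufficient for the conclusion of Theorem 1 to hold for cyclic projections onto all families of $m$ closed and convex sets satisfying its hypothesis on exact iterates. The condition becomes strictly stronger whenever $m$ increases. We also obtain a sharp refinement of the second assertion of Theorem 2.

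## 2 Convex feasibility problems

Let $H$ be a real Hilbert space, let $m\ge2$ and let $C_1,\dots,C_m\subset H$ be nonempty, closed and convex. Let $P_i$ be the nearest point projection onto $C_i$, and define $r(n)\in\{1,\dots,m\}$ by $r(n)\equiv n+1 \pmod m$. Set
$$T:=P_m\cdots P_1,\qquad f(x):=\max_{1\le i\le m}\|x-P_ix\|,\qquad q:=\frac m{m-1}.$$
The letter $c$ stands for positive constants which depend only on $m$.

Given $\{\epsilon_n\}_{n=0}^\infty\subset[0,\infty)$, we consider sequences $\{x_n\}_{n=0}^\infty\subset H$ such that
$$\|x_{n+1}-P_{r(n)}x_n\|\le\epsilon_n,\quad n\ge0. \tag{2}$$
The hypothesis of Theorem 1 on exact iterates now takes the following form.

(P) If $y_{n+1}=P_{r(n)}y_n$ for all $n\ge0$, then $\|y_{n+1}-y_n\|\to0$.

It holds, for instance, if the sets have a common point. We call $\{\epsilon_n\}$ *$m$-admissible* if, for every $H$ and all sets $C_1,\dots,C_m$ with property (P), inequality (2) implies that
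$$\lim_{n\to\infty}\|x_{n+1}-x_n\|=0,\qquad\lim_{n\to\infty}f(x_n)=0. \tag{3}$$

We group the errors made before time $n$ according to their age. Put $\epsilon_j:=0$ for $j<0$ and
$$s_k(n):=2^{-k/2}\sum_{2^k\le h<2^{k+1}}\epsilon_{n-h},\qquad \Lambda_m(n):=\Big(\sum_{k=0}^\infty s_k(n)^q\Big)^{1/q}. \tag{4}$$
The quantity $\Lambda_m(n)$ is nondecreasing in $m$, and it is a monotone and subadditive function of $\{\epsilon_j\}$. It tends to zero if only finitely many $\epsilon_j$ are nonzero. Condition (1) corresponds to taking $q=1$ in (4).

Our main results are the following two theorems.

**Theorem 3.** *Let $\{x_n\}$ satisfy (2).*

*(i) If (P) holds and $\Lambda_m(n)\to0$, then (3) holds.*

*(ii) If $z\in C_1\cap\dots\cap C_m$, then for all $n\ge1$,*
$$f(x_n)\le c\big(\Lambda_m(n)+n^{-1/2}\|x_0-z\|\big).$$

**Theorem 4.** *For each $m\ge2$ there are closed linear subspaces $C_1,\dots,C_m$ of a separable Hilbert space such that the following assertions hold for every $\{\epsilon_j\}\subset[0,\infty)$.*

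*(i) For each $n\ge1$, some sequence with $x_0=0$ satisfies (2) and*
$$\|x_n-P_{r(n)}x_n\|\ge(32m)^{-1}\Lambda_m(n).$$

*(ii) Some sequence with $x_0=0$ satisfies (2) and*
$$\limsup_{n\to\infty}f(x_n)\ge(32m)^{-1}\limsup_{n\to\infty}\Lambda_m(n).$$

Thus, for orbits starting at a common point, $\Lambda_m(n)$ is the worst possible value of $f(x_n)$, up to factors depending only on $m$. The answer to our question follows at once.

**Corollary 1.** *A sequence $\{\epsilon_n\}$ is $m$-admissible if and only if $\Lambda_m(n)\to0$.*

**Corollary 2.** *(i) If $\sum\epsilon_n^p<\infty$ for some $p\in[1,2)$, or if $\epsilon_n=o(n^{-1/2})$, then $\{\epsilon_n\}$ is $m$-admissible for every $m$.*

*(ii) Every square summable sequence is $2$-admissible.*

*(iii) For each $m\ge2$, some square summable sequence is $m$-admissible but not $(m+1)$-admissible.*

*(iv) Let $n\ge2$. The supremum of $f(x_n)$ over all $H$, all $C_1,\dots,C_m$ and all sequences satisfying (2) with $x_0\in\bigcap_iC_i$ and $\sum\epsilon_j^2\le1$ lies between $c^{-1}(\log n)^{1/2-1/m}$ and $c(\log n)^{1/2-1/m}$.*

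**Corollary 3.** *If $C_1,\dots,C_m$ are closed linear subspaces and $y\in C_1^\perp+\dots+C_m^\perp$, then*
$$\sum_{k=1}^\infty\frac1k\big(\sqrt k\,\|T^ky\|\big)^m<\infty. \tag{5}$$
*In general, the exponent $m$ cannot be replaced by any $p\in[1,m)$.*

Several ingredients of the proofs have a history. The cyclic shift on $H^m$ was used in the study of projections by Bauschke [3], and for the role of numerical ranges in the linear theory we refer to [1]. The convolution kernel in Lemma 2 is used in the spirit of the multipliers of Zames and Falb [14]. Lemma 3 is a discrete counterpart of the regularizing effect for gradient flows [6]. Lemma 4 is a form of Mirman's dilation theorem [9]. The matrices $DMD$ in Section 5 are modeled on McIntosh's counterexample [8] to the abstract square root problem of Kato. We prove all the statements we need.

## 3 Auxiliary results

Define $Z:H^m\to H^m$ by $Z(u_1,\dots,u_m):=(u_m,u_1,\dots,u_{m-1})$ and set
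$$a(u,w):=\langle u-Zu,w\rangle,\qquad [u]:=2^{-1/2}\|u-Zu\|.$$
We use the same formulas on the complexification of $H^m$. Then $[\,\cdot\,]$ is a seminorm, $[u]^2=\operatorname{Re}a(u,u)$ and
$$\|u_i-u_j\|\le\sqrt{2m}\,[u],\quad 1\le i,j\le m. \tag{6}$$

Let $\Sigma\subset\mathbb C$ be the closed sector consisting of zero and the numbers with $|\arg\zeta|\le\pi/2-\pi/m$. The operator $Z$ is unitary, $Z^m=I$, and all the numbers $1-e^{2\pi\mathrm ij/m}$ belong to $\Sigma$. Decomposing into the eigenspaces of $Z$, we obtain
$$a(u,u)\in\Sigma,\qquad |a(u,w)|\le\frac{[u][w]}{\sin(\pi/m)}\le m[u][w]. \tag{7}$$

For $x\in H$, set
$$Y(x):=(P_1x,\ P_2P_1x,\ \dots,\ Tx),\qquad v(x):=x-Tx.$$
Since $T$ is nonexpansive, $\|v(Tx)\|\le\|v(x)\|$.

**Lemma 1.** *Let $z_0,\dots,z_L\in H$ and $d_j:=Y(z_j)-Y(z_{j-1})$. Then*
$$\sum_{1\le j\le l\le L}a(d_j,d_l)\le\sum_{l=1}^L\langle v(z_l)-v(z_0),\,P_1z_l-P_1z_{l-1}\rangle .$$

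*Proof.* Let $Y(x)=(y_1,\dots,y_m)$, $Y(x')=(y_1',\dots,y_m')$ and $y_0:=x$. Since $y_i'\in C_i$, we have $\langle y_i-y_{i-1},y_i-y_i'\rangle\le0$ for $i=1,\dots,m$. Adding these inequalities and using $y_1-y_m=y_1-y_0+v(x)$, we get
$$a(Y(x),Y(x)-Y(x'))\le\langle v(x),P_1x-P_1x'\rangle. \tag{8}$$
The left-hand side of the asserted inequality equals
$$\sum_{l=1}^La(Y(z_l)-Y(z_0),d_l)=\sum_{l=1}^La(Y(z_l),Y(z_l)-Y(z_{l-1}))+a(Y(z_0),Y(z_0)-Y(z_L)).$$
It remains to apply (8) to each term. □

The exponent $q$ comes from the next lemma.

**Lemma 2.** *Let $d_1,\dots,d_L\in H^m$ and $\beta_1,\dots,\beta_L\ge0$ satisfy*
$$\sum_{i\le j\le l\le k}a(d_j,d_l)\le\sum_{l=i}^k\beta_l^2\quad\text{whenever }1\le i\le k\le L. \tag{9}$$
*Then $[d_1+\dots+d_L]\le c\,\big(\sum_j\beta_j^q\big)^{1/q}$.*

*Proof.* By continuity and homogeneity, we may assume that the numbers $w_j:=\beta_j^q$ are positive and have sum $1$. Divide $[0,1)$ into consecutive intervals $\Delta_1,\dots,\Delta_L$ of lengths $w_1,\dots,w_L$. Let $g:=d_j/w_j$ on $\Delta_j$ and $g:=0$ outside $[0,1)$. Put $\kappa:=2/m\in(0,1]$, and let $\phi(t):=t^{\kappa-1}e^{-t}$ for $t>0$ and $\phi(t):=0$ for $t\le0$. We estimate
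$$Q:=\iint\phi(\sigma-\tau)\,a(g(\tau),g(\sigma))\,d\tau\,d\sigma$$
from below and from above.

By Plancherel's theorem,
$$Q=\frac1{2\pi}\int_{\mathbb R}\operatorname{Re}\big(\hat\phi(\xi)\,a(\hat g(\xi),\hat g(\xi))\big)\,d\xi,\qquad\hat\phi(\xi)=\Gamma(\kappa)(1+\mathrm i\xi)^{-\kappa}.$$
Let $\psi:=\pi/2-\arctan|\xi|$. Then $|\arg\hat\phi(\xi)|=\pi/m-\kappa\psi$. By (7), the product $\hat\phi\,a(\hat g,\hat g)$ either vanishes or has an argument of modulus at most $\pi/2-\kappa\psi$. Since $\sin(\kappa\psi)\ge\kappa\sin\psi=\kappa(1+\xi^2)^{-1/2}$, it follows that
$$Q\ge\frac{\kappa\Gamma(\kappa)}{2\pi}\int_{\mathbb R}\frac{[\hat g(\xi)]^2}{1+\xi^2}\,d\xi.$$
Fix a smooth, real and compactly supported function $\chi$ which equals $1$ on $[0,1]$. Then $\sum_jd_j=\int g\chi=(2\pi)^{-1}\int\hat g\,\overline{\hat\chi}$, and the Cauchy–Schwarz inequality yields
$$[d_1+\dots+d_L]^2\le cQ. \tag{10}$$

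On the other hand, $Q=\sum_{j\le l}W_{jl}\,a(d_j,d_l)$, where $W_{jl}$ is the mean value of $\phi(\sigma-\tau)$ over $(\tau,\sigma)\in\Delta_j\times\Delta_l$. The integral of $\phi$ over any interval of length $w$ is at most $w^\kappa/\kappa$. Hence
$$0\le W_{jl}\le\kappa^{-1}\min\{w_j^{\kappa-1},w_l^{\kappa-1}\}. \tag{11}$$

Fix points $\tau_j\in\Delta_j$. The function $\phi$ is convex on $(0,\infty)$, and for $j<l$,
$$\phi(\tau_l-\tau_j)=\iint_{s<\tau_j,\ t>\tau_l}\phi''(t-s)\,ds\,dt.$$
For $s<t$, the set $E:=\{j:s<\tau_j<t\}$ consists of consecutive integers. We have
$$\sum_{j<l;\ j,l\in E}a(d_j,d_l)\le\sum_{j,\,j+1\in E}(\beta_j^2+\beta_{j+1}^2).$$
Indeed, both sides vanish if $E$ has fewer than two elements. Otherwise, the inequality follows from (9) because $a(d_j,d_j)\ge0$. Multiplying by $\phi''(t-s)$ and integrating, we obtain
$$\sum_{j<l}\phi(\tau_l-\tau_j)\,a(d_j,d_l)\le\sum_{j<L}\phi(\tau_{j+1}-\tau_j)(\beta_j^2+\beta_{j+1}^2).$$

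We now average over $(\tau_1,\dots,\tau_L)\in\Delta_1\times\dots\times\Delta_L$ and add the diagonal terms, for which $a(d_j,d_j)\le\beta_j^2$ by (9). Since $\beta_j^2=w_j^{2-\kappa}$, inequality (11) gives
$$Q\le3\kappa^{-1}\sum_j\beta_j^2w_j^{\kappa-1}=3\kappa^{-1}.$$
Together with (10), this proves the lemma. □

**Lemma 3.** *There is $c_0\ge1$, depending only on $m$, such that for all $x,z\in H$ and all integers $n\ge0$,*
$$\|v(T^nx)\|\le c_0\Big(\|v(z)\|+\frac{\|x-z\|}{n+1}\Big), \tag{12}$$
$$\|v(T^nx)\|\le c_0(n+1)^{-1/2}f(x). \tag{13}$$

*Proof.* Put $z_j:=T^jx$, $v_j:=v(z_j)$ and $\delta_j:=\|v_{j-1}\|^2-\|v_j\|^2$. Let $d_j$ be as in Lemma 1, with components $d_{j,1},\dots,d_{j,m}$, and put $d_{j,0}:=z_j-z_{j-1}=-v_{j-1}$. Note that $d_{j,m}=-v_j$. Since projections are firmly nonexpansive,
$$\sum_{i=1}^m\|d_{j,i}-d_{j,i-1}\|^2\le\delta_j,\qquad\|d_{j,1}\|\ge\|v_j\|.$$
Consequently, $\|d_{j,1}+v_j\|^2\le(m-1)\delta_j$, $[d_j]^2\le m\delta_j/2$ and
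$$\langle v_j,d_{j,1}\rangle=\tfrac12\big(\|d_{j,1}+v_j\|^2-\|d_{j,1}\|^2-\|v_j\|^2\big)\le m\delta_j/2-\|v_j\|^2.$$

Let $L\ge1$. By (7), the left-hand side in Lemma 1 is at least $-m(\sum_j[d_j])^2\ge-\frac12m^2L\sum_j\delta_j$. Therefore that lemma implies
$$L\|v_L\|^2\le\|v_0\|\,\|z_0-z_L\|+m^2L\big(\|v_0\|^2-\|v_L\|^2\big).$$
It follows that $(1+m^2)\|v_L\|^2\le(m\|v_0\|+\|z_0-z_L\|/L)^2$. Put $\theta:=m/\sqrt{1+m^2}<1$. Replacing $x$ by $T^jx$, we conclude that
$$\|v_{j+L}\|\le\theta\|v_j\|+\|x-T^Lx\|/L,\quad j\ge0,\ L\ge1. \tag{14}$$

Suppose that $\alpha,b\ge0$ and
$$\|x-T^Lx\|\le\alpha L+b\quad\text{for all }L\ge1. \tag{15}$$
Put $\lambda:=(1-\theta)/2$. We claim that
$$\|v_n\|\le\frac\alpha{1-\theta}+\frac{2b}{\lambda(1+\lambda n)},\quad n\ge0. \tag{16}$$
For $n=0$ this follows from (15). Let $n\ge1$, assume (16) for smaller indices and take $L:=\lceil\lambda n\rceil\le n$. Then
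$$1+\lambda(n-L)\ge(1-\lambda)(1+\lambda n),\qquad 1+\lambda n\le2L.$$
Since $\theta\le(1-\lambda)^2$, inequality (14) with $j=n-L$ gives
$$\|v_n\|\le\frac{\theta\alpha}{1-\theta}+\frac{2(1-\lambda)b}{\lambda(1+\lambda n)}+\alpha+\frac{2b}{1+\lambda n},$$
which is (16).

By the triangle inequality, (15) holds with $\alpha=\|v(z)\|$ and $b=2\|x-z\|$. This proves (12). Next, for every $y\in H$, the inequality $\langle y-P_iy,P_iy-P_ix\rangle\ge0$ implies that
$$\|P_iy-x\|^2\le\|y-x\|^2-\|y-P_iy\|^2+2\|y-P_iy\|f(x)\le\|y-x\|^2+f(x)^2.$$
Hence $\|x-T^Lx\|\le\sqrt{mL}\,f(x)$. For a fixed $n$, (15) therefore holds with $\alpha=\sqrt{m/(n+1)}\,f(x)$ and $b=\sqrt{m(n+1)}\,f(x)$. This proves (13). □

## 4 Proof of Theorem 3

Fix $n\ge1$ and write $n=Nm+i$, where $N\ge0$ and $1\le i\le m$. Set
$$\Lambda:=\Lambda_m(n),\qquad F(h):=\sum_{j=n-h}^{n-1}\epsilon_j,\qquad\omega_N:=\sqrt{N+1}\,\|v(T^{\lceil N/2\rceil}x_0)\|.$$
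By (4), $2^{-k/2}F(2^k)\le\sum_{j\le k}2^{(j-k)/2}s_j(n)$. Hence Young's inequality gives
$$\big\|\{2^{-k/2}F(2^k)\}_{k\ge0}\big\|_q\le4\Lambda. \tag{17}$$

We claim that
$$[Y(x_{Nm})-Y(T^Nx_0)]^2\le c\Lambda(\Lambda+\omega_N). \tag{18}$$
This is trivial for $N=0$, so assume that $N\ge1$. We shall join $T^Nx_0$ to $x_{Nm}$ by the endpoints of exact orbits which leave $\{x_j\}$ at later and later times.

Let $B$ be the least power of $2$ with $B\ge\max\{4c_0^2,2m\}$. Choose the integer $K\ge0$ for which $B^K\le(N+1)/2<B^{K+1}$, and put
$$t_{-1}:=N,\qquad t_k:=N+1-B^k\quad(0\le k\le K),\qquad t_{K+1}:=0.$$
For $0\le k\le K+1$, define
$$p_k:=T^{t_{k-1}-t_k}x_{mt_k},\qquad z_k:=T^{N-t_k}x_{mt_k}=T^{N-t_{k-1}}p_k.$$
Then $z_0=x_{Nm}$ and $z_{K+1}=T^Nx_0$.

For $0\le k\le K$, let $S_k$ be the sum of the $\epsilon_j$ with $mt_{k+1}\le j<mt_k$. By (2) and nonexpansivity,
$$\|z_k-z_{k+1}\|\le\|x_{mt_k}-p_{k+1}\|\le S_k. \tag{19}$$
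Since $n-mt_{k+1}\le2mB^{k+1}\le B^{k+2}$, we have $S_k\le F(B^{k+2})$. In view of (17), the numbers $\tilde S_k:=B^{-k/2}S_k$ satisfy
$$\|\tilde S\|_q\le4B\Lambda. \tag{20}$$
Here and below the norms are taken over $0\le k\le K$.

Define
$$V_{K+1}:=\|v(p_{K+1})\|,\qquad V_k:=c_0(V_{k+1}+2B^{-k}S_k),\quad 0\le k\le K.$$
Then $V_0\ge\dots\ge V_{K+1}$. Note that $t_{k-1}-t_k+1\ge B^k/2$ for $0\le k\le K$. Using (19) and (12) with $x=x_{mt_k}$ and $z=p_{k+1}$, we obtain by downward induction that
$$\|v(z_k)\|\le\|v(p_k)\|\le V_k,\quad0\le k\le K+1. \tag{21}$$

By the choice of $B$, the numbers $\tilde V_k:=B^{k/2}V_k$ satisfy $\tilde V_k\le\frac12\tilde V_{k+1}+2c_0\tilde S_k$. Also, $p_{K+1}=T^{t_K}x_0$ and $t_K\ge\lceil N/2\rceil$, so $\tilde V_{K+1}\le\sqrt B\,\omega_N$. Therefore
$$\|\tilde V\|_q\le\tilde V_{K+1}+4c_0\|\tilde S\|_q\le c(\Lambda+\omega_N). \tag{22}$$

Apply Lemma 1 to each block of consecutive points of the list $z_{K+1},z_K,\dots,z_0$, taken in this order. By (19) and (21), the step from $z_{k+1}$ to $z_k$ contributes at most $2V_kS_k=2\tilde V_k\tilde S_k$ to the right-hand side. Thus the vectors $Y(z_k)-Y(z_{k+1})$, $k=K,\dots,0$, satisfy (9), with the numbers $2\tilde V_k\tilde S_k$ in the role of the $\beta_l^2$. Lemma 2 and the Cauchy–Schwarz inequality yield
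$$[Y(z_0)-Y(z_{K+1})]^2\le c\Big(\sum_{k=0}^K(\tilde V_k\tilde S_k)^{q/2}\Big)^{2/q}\le c\|\tilde V\|_q\|\tilde S\|_q.$$
When combined with (20) and (22), this proves (18).

By (2) and (17), the distance from $x_n$ to the $i$th component of $Y(x_{Nm})$ is at most $F(m)\le c\Lambda$. Since $Y(x_{Nm})\in C_1\times\dots\times C_m$, inequalities (6) and (18) imply that
$$f(x_n)\le c\big([Y(T^Nx_0)]+\Lambda+\sqrt{\Lambda\omega_N}\big). \tag{23}$$

Assume that (P) holds and that $\Lambda_m(n)\to0$. The components of $Y(T^Nx_0)$ are consecutive exact iterates, so $[Y(T^Nx_0)]\to0$. By (13), $\omega_N\le cf(x_0)$. Hence (23) shows that $f(x_n)\to0$. Moreover,
$$\|x_{n+1}-x_n\|\le f(x_n)+\epsilon_n\le f(x_n)+\Lambda_m(n+1)\to0.$$
This proves (i).

Finally, let $z\in\bigcap_iC_i$. Then $v(z)=0$ and $[Y(z)]=0$. By (12), $\omega_N\le c\|x_0-z\|/\sqrt{N+1}$. By Lemma 1 with $L=1$ and (12),
$$[Y(T^Nx_0)]^2\le\|v(T^Nx_0)\|\,\|T^Nx_0-z\|\le c\|x_0-z\|^2/(N+1).$$
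Since $n\le m(N+1)$, assertion (ii) follows from (23). Theorem 3 is proved. □

## 5 Proof of Theorem 4

We regard complex Hilbert spaces as real ones with the inner product $\operatorname{Re}\langle\cdot,\cdot\rangle$. This does not change nearest point projections.

**Lemma 4.** *Let $A$ be an operator on $\mathbb C^d$ such that $\|A\|\le\sin^2(\pi/m)$ and $\langle Au,u\rangle\in\Sigma$ for all $u$. Then there are a linear isometry $J:\mathbb C^d\to\mathbb C^{3d}$ and a unitary operator $U$ with $U^m=I$ such that, for the subspaces $C_i:=U^iJ(\mathbb C^d)$, all $u\in\mathbb C^d$ and all $j\ge0$,*
$$P_{r(j)}U^jJu=U^{j+1}J(I-A)u, \tag{24}$$
$$\|(I-P_{r(j)})U^jJu\|^2\ge\operatorname{Re}\langle Au,u\rangle. \tag{25}$$

*Proof.* Write $A=A_1+\mathrm iA_2$ with $A_1,A_2$ Hermitian. Put $\zeta:=e^{2\pi\mathrm i/m}$ and
$$G_\pm:=\frac{A_1\mp\tan(\pi/m)A_2}{4\sin^2(\pi/m)},\qquad G_0:=I-G_+-G_-.$$
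If $m=2$, then $A_2=0$ and the term containing it is omitted. By our assumptions, $G_\pm\ge0$ and $\|G_++G_-\|\le1/2$. A direct calculation shows that
$$A=(1-\zeta)G_++(1-\bar\zeta)G_-. \tag{26}$$

Define
$$Ju:=(G_0^{1/2}u,\ G_+^{1/2}u,\ G_-^{1/2}u),\qquad U^{-1}:=\operatorname{diag}(I,\zeta I,\bar\zeta I).$$
Then $J^*J=I$ and $J^*U^{-1}J=I-A$. Since $P_{r(j)}=U^{j+1}JJ^*U^{-j-1}$, we obtain (24).

The left-hand side of (25) therefore equals
$$\|u\|^2-\|(I-A)u\|^2=2\langle A_1u,u\rangle-\|Au\|^2.$$
Factoring (26) through the mapping $u\mapsto(G_+^{1/2}u,G_-^{1/2}u)$, we see that
$$\|Au\|^2\le\|G_++G_-\|\,|1-\zeta|^2\,\langle(G_++G_-)u,u\rangle\le\langle A_1u,u\rangle.$$
This proves (25). □

We now construct the subspaces. Put $\gamma:=1-2/m$, so that $1+\gamma=2/q$. On $L^2(0,1)$, let $\mathcal V:=I$ if $m=2$, and let
$$(\mathcal Vg)(\sigma):=\gamma(1+\gamma)\int_0^\sigma(\sigma-\tau)^{\gamma-1}g(\tau)\,d\tau$$
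if $m\ge3$. For all complex $g\in L^2(0,1)$ and all intervals $\Delta\subset[0,1]$,
$$\langle\mathcal Vg,g\rangle\in\Sigma,\qquad\langle\mathcal V1_\Delta,1_\Delta\rangle=|\Delta|^{2/q},\qquad1\le(\mathcal V+\mathcal V^*)1\le4. \tag{27}$$
This is obvious for $m=2$. For $m\ge3$ and $\delta>0$, the Fourier transform $\Gamma(\gamma)(\delta+\mathrm i\xi)^{-\gamma}$ of $t^{\gamma-1}e^{-\delta t}1_{\{t>0\}}$ takes its values in $\Sigma$. The first relation follows by applying Plancherel's theorem and letting $\delta\to0$. The other two follow by integration; in particular, $((\mathcal V+\mathcal V^*)1)(\sigma)=(1+\gamma)(\sigma^\gamma+(1-\sigma)^\gamma)$.

Let $w=(w_0,\dots,w_L)$ be a vector of positive rational numbers with sum $1$. Divide $[0,1)$ into consecutive intervals $\Delta_0,\dots,\Delta_L$ of these lengths, and set
$$g_k:=w_k^{-1/q}1_{\Delta_k},\qquad M_{lk}:=\langle\mathcal Vg_k,g_l\rangle.$$
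The matrix $M$ is lower triangular and has nonnegative entries. By (27), $M_{kk}=1$ and $\langle Mu,u\rangle\in\Sigma$ for all $u\in\mathbb C^{L+1}$. Let $e_0,\dots,e_L$ be the standard basis. Taking $u=e_k-e_l$, we find that $M_{lk}\le2$.

The vector $b:=(w_k^{1/q})_k$ satisfies $\sum_kb_kg_k=1$. By (27), $\langle Mb,b\rangle=1$, and the $k$th coordinate of $h:=(M+M^*)b$ lies in $[w_k^{1/m},4w_k^{1/m}]$. In particular, $\|h\|_m\le4$. The Cauchy–Schwarz inequality for the positive semidefinite matrix $(M+M^*)/2$ gives
$$\langle My,y\rangle^{1/2}\ge\tfrac12\langle h,y\rangle,\quad y\in\mathbb R^{L+1}. \tag{28}$$

Put
$$\eta:=(8m)^{-2},\qquad D:=\operatorname{diag}\big((\eta2^{-k})^{1/2}\big)_{k=0}^L,\qquad A:=DMD.$$
Then $\langle Au,u\rangle\in\Sigma$ for all $u$, and the Hilbert–Schmidt norm of $A$ is at most $4\eta\le\sin^2(\pi/m)$. Thus Lemma 4 associates with $w$ a finite-dimensional space and $m$ subspaces of it. Let $H$ and $C_1,\dots,C_m$ be the corresponding Hilbert direct sums over the countably many vectors $w$ of all lengths.

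*Proof of (i).* Let $L:=\lfloor\log_2n\rfloor$ and $s:=(s_0(n),\dots,s_L(n))$, so that $\|s\|_q=\Lambda_m(n)$. Since $m$ and $q$ are conjugate exponents, we can choose $w$ as above with
$$\sum_kw_k^{1/m}s_k\ge\tfrac34\|s\|_q. \tag{29}$$
We work in the summand associated with this $w$. For $0\le j<n$, define $k(j)$ by $2^{k(j)}\le n-j<2^{k(j)+1}$, and set
$$u_0:=0,\qquad u_{j+1}:=(I-A)u_j+\epsilon_je_{k(j)}.$$
Put $x_j:=U^jJu_j$ for $j\le n$, and continue by exact projections. By (24), this sequence satisfies (2). Since $D(I-A)=(I-D^2M)D$, we have
$$y:=\eta^{-1/2}Du_n=\sum_{j<n}2^{-k(j)/2}\epsilon_j\,(I-D^2M)^{n-1-j}e_{k(j)}. \tag{30}$$

Fix $k$ and write $(I-D^2M)^te_k=e_k+\xi(t)$. As $M$ is lower triangular, $\xi_l(t)=0$ for $l<k$. We claim that
$$|\xi_l(t)|\le4\eta t2^{-l},\quad l\ge k,\quad0\le t\le2^{k+1}. \tag{31}$$
This is true for $t=0$. If it is true for some $t<2^{k+1}$, then $\|e_k+\xi(t)\|_1\le1+16\eta\le2$. Since the entries of $M$ lie in $[0,2]$, it follows that $|\xi_l(t+1)-\xi_l(t)|\le4\eta2^{-l}$. Thus (31) holds by induction.

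By (30) and (31), $|y_l-s_l|\le8\eta\sum_{k\le l}2^{k-l}s_k$. Hence
$$\|y-s\|_q\le16\eta\|s\|_q\le\tfrac1{16}\|s\|_q.$$
Using (28), (29) and Hölder's inequality, we get
$$\langle My,y\rangle^{1/2}\ge\tfrac12\big(\tfrac34\|s\|_q-4\|y-s\|_q\big)\ge\tfrac14\|s\|_q.$$
Since $\langle Au_n,u_n\rangle=\eta\langle My,y\rangle$, assertion (i) follows from (25).

*Proof of (ii).* We may assume that $\ell:=\limsup\Lambda_m(n)\in(0,\infty]$. Choose numbers $\ell_k<\ell$ with $\ell_k\to\ell$, and put $n_0:=0$ and $x_0:=0$.

Suppose that $x_0,\dots,x_{n_k}$ have been constructed. Replacing $\epsilon_j$ by zero for $j<n_k$ does not change $\ell$. By (i), there are $n_{k+1}>n_k$ and a sequence $\{x_j'\}$ which satisfies (2), vanishes for $j\le n_k$, and has $f(x'_{n_{k+1}})\ge\ell_k/(32m)$.

Let $\{y_j\}_{j\ge n_k}$ be the exact continuation of $x_{n_k}$. By linearity, both $y_j+x_j'$ and $y_j-x_j'$, $n_k\le j\le n_{k+1}$, are continuations which satisfy (2). As $f$ is a seminorm, one of them has $f(x_{n_{k+1}})\ge\ell_k/(32m)$. We choose this one and proceed by induction. Theorem 4 is proved. □

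## 6 Proofs of Corollaries 2 and 3

Let $L\ge1$, $n\ge2^L$ and $\alpha>0$. By the *burst* with parameters $(L,\alpha)$ ending at $n$ we mean the sequence given by
$$\epsilon_{n-h}=\alpha2^{-k/2}\quad\text{for }2^k\le h<2^{k+1},\ 0\le k<L,$$
all its other terms being zero. For this sequence,
$$\sum_j\epsilon_j^2=\alpha^2L,\qquad\Lambda_m(n)=\alpha L^{1-1/m},\qquad\sup_{n'}\Lambda_m(n')\le c\alpha L^{1-1/m}. \tag{32}$$
The two equalities are immediate. The inequality holds because any $2^k$ terms of the burst have sum at most $4\alpha2^{\min\{k,L\}/2}$.

*Proof of Corollary 2.* We use Corollary 1 throughout.

(i) If $\{\epsilon_j\}\in\ell^p$, then $s_k(n)\le2^{-k(1/p-1/2)}\|\{\epsilon_j\}\|_p$, and $s_k(n)\to0$ for each fixed $k$. Hence $\Lambda_m(n)\to0$ by dominated convergence. If $\epsilon_n=o(n^{-1/2})$, then (1) holds, and we use $\Lambda_m(n)\le\sqrt2\sum_{j<n}(n-j)^{-1/2}\epsilon_j$.

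(ii) By the Cauchy–Schwarz inequality,
$$\sum_ks_k(n)^2\le\sum_j\epsilon_j^2. \tag{33}$$
Replacing finitely many terms by zero does not change $\limsup\Lambda_2(n)$, so this upper limit vanishes.

(iii) Take the sum of disjointly supported bursts with $L=2^\nu$ and $\alpha=L^{-m/(m+1)}$, $\nu=1,2,\dots$. The numbers $\alpha^2L$ and $\alpha L^{1-1/m}$ are summable over $\nu$. By (32), the resulting sequence is square summable, and $\Lambda_m(n)\to0$ by subadditivity and dominated convergence. However, $\Lambda_{m+1}(n)\ge1$ at the end of each burst.

(iv) Let $L:=\lfloor\log_2n\rfloor$. By (33) and Hölder's inequality, $\Lambda_m(n)\le(L+1)^{1/2-1/m}$, so Theorem 3(ii) gives the upper bound. Theorem 4(i), applied to the burst $(L,L^{-1/2})$ ending at $n$, gives the lower bound. □

*Proof of Corollary 3.* Since $\|T^ky\|$ is nonincreasing, the series (5) with exponent $p$ converges if and only if $\{2^{k/2}\|T^{2^k}y\|\}_{k\ge0}\in\ell^p$.

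Let $y=\sum_iy_i$ with $y_i\in C_i^\perp$. Then $|\langle x,y\rangle|\le f(x)\sum_i\|y_i\|$ for all $x$. Given $\sigma_0,\dots,\sigma_L\ge0$, choose vectors $\xi_k$ with
$$\|\xi_k\|\le2^{k/2}\sigma_k,\qquad\langle\xi_k,T^{2^k}y\rangle=2^{k/2}\sigma_k\|T^{2^k}y\|.$$
Put $n:=m2^{L+1}$. Starting from $x_0=0$, apply the projections cyclically in the reverse order, and add the error $\xi_k$ in the step which produces $x_{n-m2^k}$. Then $x_n=\sum_k(T^*)^{2^k}\xi_k$.

The error $\xi_k$ has age $m2^k+1>2^k$, and each dyadic range in (4) contains at most two of these ages. Thus $\Lambda_m(n)\le2\|\sigma\|_q$. By Theorem 3(ii),
$$\sum_k\sigma_k2^{k/2}\|T^{2^k}y\|=\langle x_n,y\rangle\le c\|\sigma\|_q\sum_i\|y_i\|.$$
As $L$ and $\sigma$ are arbitrary, (5) follows by duality.

Now take the subspaces of Theorem 4 and let $p\ge1$. Suppose that (5) holds with exponent $p$ for these subspaces listed in the reverse order. By the uniform boundedness principle, the $\ell^p$ norms of the sequences $\{2^{k/2}\|(T^*)^{2^k}y\|\}_k$ are bounded over the unit vectors $y\in C_1^\perp$.

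Apply Theorem 4(i) to the burst $(L,1)$ ending at $n=m2^L$, and note that $r(n)=1$. Let $y$ be the unit vector in the direction of $x_n-P_1x_n$. An error of age $h$ is followed by $\lfloor(h-1)/m\rfloor$ complete cycles, so
$$\frac{L^{1-1/m}}{32m}\le\langle x_n,y\rangle\le\sum_{k<L}2^{k/2}\big\|(T^*)^{\lfloor(2^k-1)/m\rfloor}y\big\|.$$
Fix $k_0$ with $2^{k_0}\ge2m$. Then $\lfloor(2^k-1)/m\rfloor\ge2^{k-k_0}$ for $k\ge k_0$. By Hölder's inequality, the right-hand side is therefore $O(L^{1-1/p})$, uniformly in $y$. Letting $L\to\infty$, we conclude that $p\ge m$. □
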